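\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{A short proof of balancedness for distribution chains with multiple suppliers and retailers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-retailer-supplier games, introduced by Guardiola, Meca and Puerto, model cooperation in a chain with one product, noncompeting retailers, non increasing unit production costs and a capacity bound for each retailer-supplier pair. We give a short proof that every such game has a nonempty core. Each retailer is paid the profit it would make alone at a constant unit price, common to all retailers and chosen so that the payments add up to the total profit. This is the classical constant returns equivalent allocation, and the proof needs only the intermediate value theorem. We also show by an example that the altruistic allocation, on which the original proof rests, can lie outside the core. Finally, we characterize the supplier compensation allocation, with one axiom weakened because the original axioms can be incompatible, and we prove that it is stable when built on our allocation.

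\bigskip\noindent\textbf{Key words:} distribution chains, multiple suppliers, core, constant returns equivalent allocation

\noindent\textbf{2000 AMS Subject classification:} 91A12, 90B99
\end{abstract}

\section{Introduction}

Firms in a distribution chain gain by pooling their orders and their production, because unit costs fall with volume. Such an agreement can last only if its profit is divided so that no group of firms would do better alone. In the language of cooperative games, the core must be nonempty.

The core under economies of scale has been studied for a long time. Sharkey (1979) and Scarf (1986) gave conditions for its nonemptiness in economies with increasing returns. For one input and one output, Mas-Colell (1980) and Moulin (1987) considered the constant returns equivalent allocation. It gives every agent the welfare that the agent would obtain from a fictitious linear technology, common to all agents and chosen to make the outcome efficient. Under increasing returns this allocation is in the core. In inventory theory, Chen and Zhang (2009) used duality to find core allocations of newsvendor games with concave ordering cost. Chen (2009) proved nonemptiness of the core with price-dependent demand and quantity discounts; as we recall it, his argument also passes to an equivalent linear ordering cost.

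Guardiola et al.\ (2007) analyzed chains with one supplier and several noncompeting retailers. Guardiola et al.\ (2023) allowed several suppliers with bounded capacity and defined multi-retailer-supplier games (MRS-games). Their central result, Theorem 4.5, is that every MRS-game is balanced.\footnote{Statement numbers and all comments on that paper refer to the version arXiv:2303.00868 of March 2023. We have not compared it with the journal version.} Their argument compares the optimal orders of different coalitions (Lemma 4.1), deduces that every retailer earns most in the grand coalition (Lemma 4.4), and concludes that the so-called altruistic allocation is in the core. From that allocation they build and characterize a Supplier Compensation allocation (SC-allocation).

In this paper we prove the balancedness theorem in its full generality, with no auxiliary lemma. The proof does not compare optimal orders of different coalitions, and it uses no duality, fixed point theorem or earlier core existence result. Its idea is not ours: the allocation, and the step of adding the outsiders to a blocking coalition, come from the constant returns equivalent argument of Mas-Colell (1980) and Moulin (1987). What we add is that the suppliers, wholesale prices and capacities of an MRS-game can all be handled within that argument by one bound on unit prices.

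In summary, our contributions are the following.
\begin{itemize}
\item We give a short, self-contained proof that every MRS-game is balanced, with an explicit core allocation.
\item We show that the altruistic allocation need not be in the core, so the original argument cannot be completed as it stands. We know of no other proof of the theorem for MRS-games.
\item We prove the characterization of the SC-allocation with one axiom weakened, determine exactly when it holds in its original form, and obtain a version of the rule that is always in the core.
\end{itemize}

Section 2 fixes the terminology and Section 3 describes the model. Section 4 contains the proof of balancedness and the counterexample. Section 5 treats the SC-allocation, and Section 6 concludes.

\section{Preliminaries}

A TU-game consists of a finite set of players and a function $v$ that assigns a real number to each coalition, with $v(\emptyset)=0$. For a payoff vector $x$ and a coalition $T$ we write $x(T)=\sum_{k\in T}x_k$. The vector $x$ is \emph{efficient} if it distributes exactly the value of the grand coalition. A coalition $T$ \emph{blocks} $x$ if $v(T)>x(T)$. The \emph{core} is the set of efficient vectors that no coalition blocks. Following the usage that stems from Bondareva (1963) and Shapley (1967), we call a game \emph{balanced} when its core is nonempty.

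\section{Problems with multiple retailers and suppliers}

We recall the model of Guardiola et al.\ (2023). Let $N=\{1,\dots,n\}$ be the set of retailers and $M=\{1,\dots,m\}$ the set of suppliers, regarded as disjoint sets of players. An \emph{MRS-situation} $(N,M,W,C,P,\overline{Q})$ consists of the following data.

\begin{itemize}
\item Unit production costs $c_j:[0,\infty)\to(0,\infty)$, $j\in M$, which are continuous and non increasing.
\item Wholesale prices $w_j:[0,\infty)\to(0,\infty)$, $j\in M$, which are continuous and non increasing, with $w_j>c_j$.
\item Selling prices $p_i:[0,\infty)\to\mathbb{R}$, $i\in N$, which are continuous and non increasing, with $p_i(0)>w_j(0)$ for all $j\in M$ and $p_i(q_i^{\ast})=0$ for some $q_i^{\ast}>0$.
\item Bounds $\overline{q}_{ij}\geq 0$ on the order of retailer $i$ from supplier $j$, with $\sum_{i\in N}\overline{q}_{ij}>0$ for each $j\in M$.
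\end{itemize}
The original model also requires $c_j(q)q$ and $w_j(q)q$ to be non decreasing. Our proofs do not use this, and our example satisfies it.

Let $q_{ij}$ be the order of retailer $i$ from supplier $j$. A set in place of an index denotes summation over that set; for instance, $q_{iM}=\sum_{j\in M}q_{ij}$ and $q_{RS}=\sum_{i\in R}\sum_{j\in S}q_{ij}$. The feasible orders of a retailer $i$ and of a coalition $R\subseteq N$ are
\[
\mathbb{Q}_i=\{q_i\in\mathbb{R}_+^M : q_{iM}\leq q_i^{\ast},\ q_{ij}\leq\overline{q}_{ij}\text{ for all }j\in M\},
\qquad \mathbb{Q}^R=\prod_{i\in R}\mathbb{Q}_i .
\]
These sets are compact and contain the zero order. A nonempty coalition $S\subseteq M$ of suppliers produces jointly at the unit cost $c_S=\min_{j\in S}c_j$. Suppliers outside the coalition charge their wholesale prices.

\begin{definition}
The MRS-game $(N,M,v)$ of an MRS-situation assigns to the coalition formed by $R\subseteq N$ and $S\subseteq M$ the value
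\[
v(R,S)=\max_{q\in\mathbb{Q}^R}\sum_{i\in R}\Bigl(p_i(q_{iM})q_{iM}-\sum_{j\in S}c_S(q_{RS})q_{ij}-\sum_{j\in M\setminus S}w_j(q_{Rj})q_{ij}\Bigr),
\]
with $v(\emptyset,S)=0$. Its core is denoted by $Core(N,M,v)$.
\end{definition}

In particular, the grand coalition pays the same amount for every unit:
\begin{equation}\label{grand}
v(N,M)=\max_{q\in\mathbb{Q}^N}\sum_{i\in N}\bigl(p_i(q_{iM})-c_M(q_{NM})\bigr)q_{iM}.
\end{equation}

\section{Balancedness of MRS-games}

The profit that retailer $i$ could make by buying at a constant unit price $\lambda$ is
\[
\pi_i(\lambda):=\max_{q_i\in\mathbb{Q}_i}\bigl(p_i(q_{iM})-\lambda\bigr)q_{iM}.
\]
This function is non increasing. It is also continuous, since $|\pi_i(\lambda)-\pi_i(\mu)|\leq q_i^{\ast}|\lambda-\mu|$.

\begin{theorem}\label{main}
Let $(N,M,W,C,P,\overline{Q})$ be an MRS-situation and $(N,M,v)$ its MRS-game. There is $\lambda\geq0$ with $\sum_{i\in N}\pi_i(\lambda)=v(N,M)$, and the allocation
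\[
x_i^e:=\pi_i(\lambda)\quad(i\in N),\qquad x_j^e:=0\quad(j\in M)
\]
belongs to $Core(N,M,v)$. Hence, $(N,M,v)$ is balanced.
\end{theorem}

\begin{proof}
At $\lambda=0$ the sum $\sum_{i\in N}\pi_i(\lambda)$ is at least $v(N,M)$, because costs are positive. For large $\lambda$ it equals $0$, which is at most $v(N,M)$, because ordering nothing is feasible. The intermediate value theorem gives the required $\lambda$, and $x^e$ is efficient.

Suppose that $(R,S)$ blocks $x^e$. Let $q\in\mathbb{Q}^R$ be optimal for $(R,S)$, and put $a:=c_M(q_{RM})$. Each unit price paid by this coalition, $c_S(q_{RS})$ or $w_j(q_{Rj})$, is at least $a$, since $w_j\geq c_j\geq c_M$ and $c_M$ is non increasing. Therefore
\begin{equation}\label{block}
\sum_{i\in R}\pi_i(\lambda)<v(R,S)\leq\sum_{i\in R}\bigl(p_i(q_{iM})-a\bigr)q_{iM}.
\end{equation}
The right-hand side is at most $\sum_{i\in R}\pi_i(a)$, so $a<\lambda$.

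Extend $q$ to $\mathbb{Q}^N$ by giving each $i\in N\setminus R$ an order that attains $\pi_i(\lambda)$. The total order does not decrease, so $c_M(q_{NM})\leq a<\lambda$. By (\ref{grand}) and (\ref{block}),
\[
v(N,M)\geq\sum_{i\in R}\bigl(p_i(q_{iM})-a\bigr)q_{iM}+\sum_{i\in N\setminus R}\pi_i(\lambda)>\sum_{i\in N}\pi_i(\lambda),
\]
contrary to the choice of $\lambda$.
\end{proof}

As every $\pi_i$ is non increasing, $x^e$ does not depend on which solution $\lambda$ is chosen. The bounds $\overline{q}_{ij}$ are arbitrary, so the theorem also covers the case of unbounded production, in which they are too large to bind.

Guardiola et al.\ (2023) work instead with the \emph{altruistic allocation}. For an optimal solution $q$ of (\ref{grand}), it is given by
\[
x_i^a:=\bigl(p_i(q_{iM})-c_M(q_{NM})\bigr)q_{iM}\quad(i\in N),\qquad x_j^a:=0\quad(j\in M).
\]
The next example, which is not needed for Theorem \ref{main}, shows that $x^a$ cannot take the place of $x^e$.

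\begin{example}\label{ex}\rm
Take two retailers and two suppliers, with all $\overline{q}_{ij}=56$ and
\begin{gather*}
p_1(q)=56-q,\qquad p_2(q)=16-q,\qquad w_1(q)=w_2(q)=15,\\
c_1(q)=c_2(q)=\min\{14,\,360/q\},
\end{gather*}
where $c_j(0)=14$. For $0\leq\lambda\leq16$ we have $\pi_1(\lambda)=(56-\lambda)^2/4$ and $\pi_2(\lambda)=(16-\lambda)^2/4$. If $S\neq\emptyset$, the cheapest way to obtain $t$ units is to order them all from a member of $S$, at total cost $\min\{14t,360\}$. Thus $v(R,S)$ is the larger of the two middle entries in the following table.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$R$ & $\sum_{i\in R}\pi_i(14)$ & $\sum_{i\in R}\pi_i(0)-360$ & $v(R,S)$, $S\neq\emptyset$\\
\hline\hline
$\{1\}$ & $441$ & $424$ & $441$\\ \hline
$\{2\}$ & $1$ & $-296$ & $1$\\ \hline
$\{1,2\}$ & $442$ & $488$ & $488$\\ \hline
\end{tabular}
\end{center}
Every optimal solution of the grand coalition maximizes total revenue. It therefore has $q_{1M}=28$, $q_{2M}=8$ and unit cost $10$. The price in Theorem \ref{main} is $\lambda=12$, and
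\[
x^a=(504,-16,0,0),\qquad x^e=(484,4,0,0).
\]
Retailer 2 blocks $x^a$, since it can earn $0$ by ordering nothing.
\end{example}

The example contradicts Lemma 4.4 of Guardiola et al.\ (2023). The first equality in the proof of that lemma treats a jointly optimal order as optimal for each retailer separately. Here the grand coalition has retailer 2 sell below average cost, because this lowers the cost borne by retailer 1.

The constant piece of $c_j$ is inessential. Adding $\varepsilon/(1+q)$ to both $c_j$, with $0<\varepsilon<1$, makes them strictly decreasing and preserves all the assumptions. Each objective function changes by less than $\varepsilon$. By compactness, the optimal totals of the grand coalition tend to $(28,8)$ as $\varepsilon\to0$, so $x_2^a<0$ for small $\varepsilon$.

\section{A stable rule for compensating suppliers}

The allocation $x^e$ pays nothing to the suppliers. The SC-allocation of Guardiola et al.\ (2023) transfers to them part of the retailers' payoffs under $x^a$. We describe the same transfer for an arbitrary \emph{reference vector} $y\in\mathbb{R}^N$ with $y(N)=v(N,M)$, so as to cover both $x^a$ and $x^e$.

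Fix an optimal solution $q$ of (\ref{grand}). A small order from a pair with $\overline{q}_{ij}>0$ is profitable, so $v(N,M)>0$ and hence $q_{NM}>0$. For $\emptyset\neq R\subseteq N$ and $j\in M$, let
\[
g(R,j):=\frac{y(R)-v(R,M\setminus\{j\})}{|R|},\qquad \beta:=\min_{R,\,j}g(R,j),
\]
and define
\[
\xi_i^y:=y_i-\beta\quad(i\in N),\qquad \xi_j^y:=n\beta\,\frac{q_{Nj}}{q_{NM}}\quad(j\in M).
\]
Consider the following properties of a vector $\varphi\in\mathbb{R}^{N\cup M}$.

\begin{description}
\item[(EF)] Efficiency. $\varphi(N\cup M)=v(N,M)$.
\item[(SR)] Stability for retailers. $\varphi(R)\geq v(R,M\setminus\{j\})$ for all $R\subseteq N$ and $j\in M$.
\item[(RR)] Retailer reduction. For each $i\in N$ there are $R\subseteq N$ containing $i$ and $j\in M$ with $\varphi_i=y_i-g(R,j)$.
\item[(PD)] Preservation of differences. $\varphi_i-\varphi_{i'}=y_i-y_{i'}$ for all $i,i'\in N$.
\item[(PP)] Proportionality to production. $\varphi_jq_{Nj'}=\varphi_{j'}q_{Nj}$ for all $j,j'\in M$.
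\end{description}
We write \textbf{(RR$'$)} for (RR) without the requirement that $R$ contain $i$. For $y=(x_i^a)_{i\in N}$, the vector $\xi^y$ is the original SC-allocation, and the five properties listed are those of Theorem 5.1 in Guardiola et al.\ (2023).

\begin{theorem}\label{char}
Let $(N,M,v)$ be an MRS-game, $q$ an optimal solution of (\ref{grand}) and $y$ a reference vector.
\begin{description}
\item[(i)] $\xi^y$ is the unique vector satisfying (EF), (SR), (RR\/$'$), (PD) and (PP).
\item[(ii)] If every retailer belongs to some $R$ with $\min_{j\in M}g(R,j)=\beta$, then $\xi^y$ is the unique vector satisfying (EF), (SR), (RR), (PD) and (PP). Otherwise no vector satisfies these five properties.
\end{description}
\end{theorem}

\begin{proof}
(PD) says that $\varphi_i=y_i-\alpha$ for all $i\in N$ and a single number $\alpha$. Given this, (SR) says that $\alpha\leq\beta$, and (RR$'$) says that $\alpha$ is one of the numbers $g(R,j)$. Both hold exactly when $\alpha=\beta$. Then (EF) says that $\varphi(M)=n\beta$, and (PP) says that this amount is split in proportion to the $q_{Nj}$. This proves (i). Since (RR) implies (RR$'$), the only candidate in (ii) is $\xi^y$. It satisfies (RR) exactly under the stated condition.
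\end{proof}

\begin{proposition}\label{stable}
Let $(N,M,v)$ be an MRS-game, $q$ an optimal solution of (\ref{grand}) and $y=(x_i^e)_{i\in N}$. Then $\xi^y\in Core(N,M,v)$.
\end{proposition}

\begin{proof}
By Theorem \ref{main}, $y(R)\geq v(R,S)$ for all $R$ and $S$. Hence $\beta\geq0$ and the suppliers receive nonnegative payoffs. For $S=M$,
\[
\xi^y(R\cup M)=y(R)+(n-|R|)\beta\geq v(R,M),
\]
with equality if $R=N$. For $S\neq M$, choose $j\in M\setminus S$. By (SR),
\[
\xi^y(R\cup S)\geq\xi^y(R)\geq v(R,M\setminus\{j\})\geq v(R,S).
\]
The last inequality holds because, for a fixed order, enlarging the coalition of suppliers raises no unit price.
\end{proof}

Both changes to the original statements are needed, as the data of Section 4 show.

\begin{example}\rm
In Example \ref{ex}, take $y=(x_1^a,x_2^a)=(504,-16)$. For either supplier $j$,
\[
g(\{1\},j)=63,\qquad g(\{2\},j)=-17,\qquad g(\{1,2\},j)=0.
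\]
Thus $\beta=-17$, and retailer 1 belongs to no minimizing coalition. By Theorem \ref{char}(ii), the five original properties are incompatible in this game. Moreover, the original SC-allocation gives the suppliers $-34$ in total, so it is not in the core, contrary to Proposition 5.2 of Guardiola et al.\ (2023).
\end{example}

\section{Concluding remarks}

Every MRS-game is balanced, and a core allocation is obtained by solving one monotone equation for a unit price. The reason is that a blocking coalition would have to produce below this price. It could then serve all the other retailers at that price as well, and the chain would earn more than its maximum profit. Starting from this allocation instead of the altruistic one also makes the supplier compensation rule stable.

The proof uses the fact that each retailer has its own capacity bounds, so that the orders of the outsiders can always be added to those of a coalition. A natural question for further research is which chains remain balanced when the retailers compete for a shared capacity.

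\end{document}
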